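\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Reg}{\mathit{Regret}}

\begin{document}

\title{Regret of Adaptive Cost-Sensitive Online Classification\\ by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The ACOG algorithms of Zhao, Zhang, Wu, Hoi, Tan and Huang are second-order methods for cost-sensitive online classification. Their main guarantee bounds the regret by the trace and the log-determinant of the final inverse covariance matrix. The usual proof of such a bound computes an error term in every round and sums these terms with the elliptical potential lemma. We give a proof that needs neither the error term nor the lemma. Each update reweights a Gaussian density, and reflection through the mean shows that the reweighting cannot increase its mass. Evaluating the densities at the comparator gives the bound with its original constants. We also show that the constants are optimal, and we correct the bound for ACOG-II when the bias parameter is less than one.
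\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{O}{nline} classifiers receive samples one at a time and must predict each label before seeing it. When one class is rare, as in fraud or anomaly detection, the two kinds of mistake should carry different prices. Wang, Zhao and Hoi \cite{cog} addressed this by running online gradient descent on class-dependent hinge losses.

Zhao et al.\ \cite{acog,acogconf} added an adaptive covariance matrix in the style of AROW \cite{arow}, and obtained the algorithms ACOG-I and ACOG-II. The main theorem of \cite{acog}, its Theorem~1, bounds their regret. The guarantees for the two cost-sensitive metrics follow from it.

The proof in \cite{acog} follows the analysis of Online Newton Step \cite{ons}. It tracks a squared distance in a norm that changes with time, which leaves an error term $g_t^\top\Sigma_{t+1}g_t$ in each round. A separate matrix argument, the elliptical potential lemma, then bounds the sum of these terms by a log-determinant. The most direct version that we know \cite[Appendix~A.2]{bai} has the same two parts.

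In this paper we replace both parts by one pointwise inequality between consecutive Gaussian densities. The two sides are proportional by the definition of the update. The constant of proportionality is at most one by symmetry, so it never has to be computed. The log-determinant enters only through the normalizing constant of the last density.

Both ingredients have earlier sources. The Gaussian reading of second-order updates comes from \cite{metagrad,koolen,faces}, and the symmetry inequality is classical in the theory of self-normalized sums \cite{dkl}. Our contribution is to apply that inequality to the learner's own Gaussian.

Section~2 describes the algorithms and states the theorems, and Section~3 concludes. Appendix~A contains the proofs, which use no cited result. Appendix~B compares the argument with earlier ones.

\section{Setup and Algorithm}

We first recall the setting and the algorithms of \cite{acog}, and then state the guarantees.

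\subsection{Problem Setting}

Let $(x_1,y_1),\dots,(x_T,y_T)\in\mathbb{R}^d\times\{-1,+1\}$ be an arbitrary sequence. In round $t$ the learner holds a vector $\mu_t$ and predicts $\operatorname{sign}(\mu_t^\top x_t)$. Let $T_p,T_n$ count the positive and negative samples, and let $M_p,M_n$ count the mistakes made on them. The two metrics are
\[
 \mathit{sum}=\alpha_p\frac{T_p-M_p}{T_p}+\alpha_n\frac{T_n-M_n}{T_n},
 \qquad
 \mathit{cost}=c_pM_p+c_nM_n,
\]
with positive weights satisfying $\alpha_p+\alpha_n=c_p+c_n=1$. The first metric requires $T_p,T_n>0$.

Fix a bias parameter $\rho>0$. Put $\rho_t=\rho$ if $y_t=+1$, and $\rho_t=1$ otherwise. The loss $\ell_t$ of ACOG-I and of ACOG-II is, respectively,
\[
 \ell^{I}_t(w)=\max(0,\rho_t-y_tw^\top x_t),
 \qquad
 \ell^{II}_t(w)=\rho_t\max(0,1-y_tw^\top x_t).
\]
As a function of $w^\top x_t$, the loss has slope at most $G$ in absolute value, where
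\[
 G=1\ \text{ for ACOG-I},\qquad G=\max(1,\rho)\ \text{ for ACOG-II}.
\]
For a comparator $\mu\in\mathbb{R}^d$, define
\[
 \Reg=\sum_{t=1}^T\bigl(\ell_t(\mu_t)-\ell_t(\mu)\bigr),
 \qquad
 D_\mu=\max_{t\le T}\|\mu_t-\mu\|.
\]
Norms are Euclidean, and $|A|$ is the determinant of a matrix $A$.

\subsection{Algorithm}

ACOG has parameters $\eta,\gamma>0$ and starts from $\mu_1=0$ and $\Sigma_1=I$. If $\ell_t(\mu_t)>0$, let $g_t=\nabla\ell_t(\mu_t)$ and $v_t=x_t/\sqrt\gamma$. Otherwise let $g_t=v_t=0$. The update is
\begin{equation}\label{eq:update}
 \Sigma_{t+1}^{-1}=\Sigma_t^{-1}+v_tv_t^\top,
 \qquad
 \mu_{t+1}=\mu_t-\eta\Sigma_{t+1}g_t .
\end{equation}
This is Algorithm~1 of \cite{acog}, with the covariance update written in the inverse form from which it is derived there.

In every round $g_t$ is a subgradient of $\ell_t$ at $\mu_t$. It is also a multiple of $v_t$, with a coefficient of absolute value at most $G\sqrt\gamma$. Setting $\sigma=\eta G\sqrt\gamma$, we therefore have
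\begin{equation}\label{eq:slope}
 (\eta\, g_t^\top u)^2\le\sigma^2(v_t^\top u)^2
 \qquad\text{for all }u\in\mathbb{R}^d .
\end{equation}

\subsection{Theoretical Analysis}

The first theorem is the main result of \cite{acog}. We state it for every learning rate.

\medskip\noindent
\textbf{Theorem 1.} \emph{For every sequence of samples, all $\eta,\gamma,\rho>0$ and every $\mu\in\mathbb{R}^d$, both algorithms satisfy}
\begin{equation}\label{eq:untuned}
 \Reg\le\frac{D_\mu^2}{2\eta}\Tr(\Sigma_{T+1}^{-1})
 +\frac{\eta\gamma G^2}{2}\log|\Sigma_{T+1}^{-1}| .
\end{equation}
\emph{In particular, if}
\begin{equation}\label{eq:eta}
 \eta=\sqrt{\frac{D_\mu^2\Tr(\Sigma_{T+1}^{-1})}{G^2\gamma\log|\Sigma_{T+1}^{-1}|}},
\end{equation}
\emph{then}
\begin{equation}\label{eq:tuned}
 \Reg\le B:=G\,D_\mu\sqrt{\gamma\Tr(\Sigma_{T+1}^{-1})\log|\Sigma_{T+1}^{-1}|}.
\end{equation}

\noindent
\textbf{Remark.} As in \cite{acog}, the right side of \eqref{eq:eta} depends on the run, and \eqref{eq:tuned} applies whenever that equation holds. Inequality \eqref{eq:untuned} has no such condition.

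\medskip
The regret bound yields the two metric bounds, which are Theorems~2 and~3 of \cite{acog}.

\medskip\noindent
\textbf{Theorem 2.} \emph{Assume \eqref{eq:eta}. Then}
\begin{align*}
 \mathit{sum}&\ge1-\frac{\alpha_n}{T_n}\Bigl[\sum_{t=1}^T\ell_t(\mu)+B\Bigr]
 &&\text{\emph{if} }\rho=\frac{\alpha_pT_n}{\alpha_nT_p},\\
 \mathit{cost}&\le c_n\Bigl[\sum_{t=1}^T\ell_t(\mu)+B\Bigr]
 &&\text{\emph{if} }\rho=\frac{c_p}{c_n}.
\end{align*}

The last theorem shows that the leading factor is the right one.

\medskip\noindent
\textbf{Theorem 3.} \emph{Fix either algorithm and any $\rho,\gamma>0$. If $G$ is replaced by a smaller positive constant in \eqref{eq:tuned}, that bound fails on some input, whether or not the same replacement is made in \eqref{eq:eta}.}

\medskip\noindent
\textbf{Remark.} For ACOG-II, the statements in \cite{acog} have $\rho$ in place of $G$. They coincide with ours when $\rho\ge1$, the intended case in which the rare positive class has the larger weight. By Theorem~3, the regret bound with factor $\rho$ is false for every $\rho<1$. Thus Theorem~1 contains the original theorem for every value of $\rho$ at which that theorem is true.

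\section{Conclusion}

The regret bound of ACOG follows from the symmetry of a Gaussian about its mean. The algorithm was designed in \cite{acog} around a Gaussian model of the weight vector. With its covariance scaled by $\sigma^2$, the density of that model at the comparator is the only quantity the analysis has to follow.

\appendices

\section{Proofs of Theorems}

\subsection{Proof of Theorem 1}

\textbf{Proof.} Let $p_t$ be the density of $\mathcal N(\mu_t,\sigma^2\Sigma_t)$, and define a weight $f_t$:
\begin{align*}
 p_t(w)&=\frac{|\Sigma_t^{-1}|^{1/2}}{(2\pi\sigma^2)^{d/2}}
 \exp\Bigl(-\frac{(w-\mu_t)^\top\Sigma_t^{-1}(w-\mu_t)}{2\sigma^2}\Bigr),\\
 f_t(w)&=\exp\Bigl(\frac{2\eta\, g_t^\top(\mu_t-w)-(v_t^\top(\mu_t-w))^2}{2\sigma^2}\Bigr).
\end{align*}
We claim that $p_tf_t\le p_{t+1}$ everywhere.

The two equations \eqref{eq:update} say that the quadratic polynomials $\log(p_tf_t)$ and $\log p_{t+1}$ have the same Hessian, $-\Sigma_{t+1}^{-1}/\sigma^2$, and the same gradient at $\mu_t$, namely $-\eta g_t/\sigma^2$. So $p_tf_t$ is a constant multiple of the density $p_{t+1}$, and the constant is $\int p_tf_t$. By the inequality\footnote{Compare power series, using $(2k)!\ge2^kk!$.} $\cosh z\le e^{z^2/2}$ and \eqref{eq:slope}, every $u\in\mathbb{R}^d$ satisfies
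\[
 \frac{f_t(\mu_t+u)+f_t(\mu_t-u)}{2}
 =\cosh\Bigl(\frac{\eta\, g_t^\top u}{\sigma^2}\Bigr)
 \exp\Bigl(-\frac{(v_t^\top u)^2}{2\sigma^2}\Bigr)\le1 .
\]
Since $p_t$ is symmetric about $\mu_t$, this gives $\int p_tf_t\le1$ and proves the claim.

Apply the claim at $w=\mu$ and multiply over the rounds:
\[
 \prod_{t=1}^Tf_t(\mu)\le\frac{p_{T+1}(\mu)}{p_1(\mu)}
 \le|\Sigma_{T+1}^{-1}|^{1/2}\exp\Bigl(\frac{\|\mu\|^2}{2\sigma^2}\Bigr).
\]
Taking logarithms, we obtain
\begin{equation}\label{eq:second}
 2\eta\sum_{t=1}^Tg_t^\top(\mu_t-\mu)
 \le\|\mu\|^2+\sum_{t=1}^T(v_t^\top(\mu_t-\mu))^2+\sigma^2\log|\Sigma_{T+1}^{-1}| .
\end{equation}
The left side is at least $2\eta\,\Reg$ by convexity. By $\mu_1=0$ and Cauchy--Schwarz, the first two terms on the right total at most $D_\mu^2(1+\sum_t\|v_t\|^2)$. Since $\Tr(\Sigma_{T+1}^{-1})=d+\sum_t\|v_t\|^2$ and $\sigma^2=\eta^2\gamma G^2$, this proves \eqref{eq:untuned}. Under \eqref{eq:eta}, each term on the right of \eqref{eq:untuned} equals $B/2$. \hfill$\square$

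\subsection{Proof of Theorem 2}

\textbf{Proof.} A mistake in round $t$ implies $y_t\mu_t^\top x_t\le0$, and hence $\ell_t(\mu_t)\ge\rho_t$ for either loss. The losses are nonnegative, so Theorem~1 gives
\[
 \rho M_p+M_n\le\sum_{t=1}^T\ell_t(\mu_t)\le\sum_{t=1}^T\ell_t(\mu)+B .
\]
For the respective choices of $\rho$, we have $\mathit{sum}=1-\frac{\alpha_n}{T_n}(\rho M_p+M_n)$ and $\mathit{cost}=c_n(\rho M_p+M_n)$. \hfill$\square$

\subsection{Proof of Theorem 3}

\textbf{Proof.} Take $d=T=1$ and $x_1=\sqrt{\gamma a}$ with $a>0$. Let $y_1=+1$ for ACOG-II with $\rho>1$, and $y_1=-1$ in all other cases. Put $\mu=y_1/x_1$. Then $\ell_1(0)=G$ and $\ell_1(\mu)=0$, so
\[
 \Reg=G,\qquad D_\mu=(\gamma a)^{-1/2},\qquad \Sigma_2^{-1}=1+a .
\]
None of these depends on $\eta$, so either form of \eqref{eq:eta} can be met. Finally,
\[
 D_\mu\sqrt{\gamma\Tr(\Sigma_2^{-1})\log|\Sigma_2^{-1}|}
 =\sqrt{\frac{(1+a)\log(1+a)}{a}}\longrightarrow1
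 \qquad(a\to0).
\]
Hence any constant below $G$ fails for small $a$. \hfill$\square$

\section{Related Work}

Three lines of work bear on the proof of Theorem~1.

\subsection{Second-Order Online Learning}

The update \eqref{eq:update} has the form of an Online Newton Step \cite{ons} without projection. Inequality \eqref{eq:second} also follows from the standard analysis of that method, and we claim no novelty for the inequality itself.

The shortest earlier route to it that we know is written out, for a related algorithm, by Bai, Zhang and Zhang \cite[Appendix~A.2]{bai}. In our notation it has four steps.
\begin{enumerate}
\item Expand $(\mu_{t+1}-\mu)^\top\Sigma_{t+1}^{-1}(\mu_{t+1}-\mu)$ and pass from $\Sigma_{t+1}^{-1}$ to $\Sigma_t^{-1}$. This leaves the error term $\eta^2g_t^\top\Sigma_{t+1}g_t$.
\item Use the matrix determinant lemma to show $v_t^\top\Sigma_{t+1}v_t=1-|\Sigma_t^{-1}|/|\Sigma_{t+1}^{-1}|$.
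\item Apply $1-z\le-\log z$.
\item Telescope the squared distances and the log-determinants.
\end{enumerate}
Steps 2 and 3, summed over the rounds, form the elliptical potential lemma; see \cite[Section~11.7]{cbl} and \cite{orabona}. That lemma can also be derived from the concavity of $\log\det$, or from eigenvalue and trace inequalities \cite{cva}.

In Appendix~A, Step~1 is replaced by a comparison of gradients and Hessians, which only restates \eqref{eq:update}. Step~2 has no counterpart. Step~3 becomes $\cosh z\le e^{z^2/2}$, and Step~4 becomes a single product. The earlier proof is already short. What the new one saves is the error term and the one matrix lemma needed to control it. In exchange it uses the fact that a Gaussian density integrates to one, which concerns a single fixed matrix and involves no updates.

\subsection{Gaussian Exponential Weights}

The proportionality of $p_{t+1}$ and $p_tf_t$ says that ACOG is exponential weights with a Gaussian prior and quadratic surrogate losses. For updates of Newton type, this was observed by van Erven and Koolen \cite{metagrad}. It was developed by Koolen \cite{koolen} and by van der Hoeven, van Erven and Kot{\l}owski \cite[Section~4]{faces}. The analysis in \cite{faces} uses a randomized comparator, Kullback--Leibler divergences and mixability gaps. It arrives at the sum $\sum_tg_t^\top\Sigma_{t+1}g_t$, which must then be bounded separately.

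The closest precedent for our step $\int p_tf_t\le1$ is the Gaussian exp-concavity lemma of \cite[Lemma~10]{metagrad}; see also \cite[Lemma~B.5]{li}. The lemma of \cite{metagrad} allows the mean of the Gaussian to differ from the point at which the loss is linearized. It assumes a bounded domain, bounded gradients and a small learning rate. Its proof evaluates the integral and verifies a logarithmic inequality. For ACOG the two points coincide, and reflection gives the bound without these assumptions or that calculation.

\subsection{Self-Normalized Sums}

The reflection step is the classical fact that $\mathbb{E}\exp(X-X^2/2)\le1$ for every symmetric random variable $X$. De la Pe\~na, Klass and Lai \cite[Lemma~1.4]{dkl} state its sequential form and trace it to work of Wang, Hitczenko and de la Pe\~na. They also combine it with Gaussian mixtures. There the symmetry is an assumption on random data. Here the data are arbitrary, and the symmetry belongs to the learner's distribution over weight vectors. We know of no earlier use of it to prove a regret bound of this kind.

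\begin{thebibliography}{99}

\bibitem{cog}
J. Wang, P. Zhao, S. C. H. Hoi. Cost-sensitive online classification. \emph{IEEE Transactions on Knowledge and Data Engineering}, 2014, Vol. 26, No. 10, pp. 2425--2438.

\bibitem{acog}
P. Zhao, Y. Zhang, M. Wu, S. C. H. Hoi, M. Tan, J. Huang. Adaptive cost-sensitive online classification. arXiv:1804.02246, 2018.

\bibitem{acogconf}
P. Zhao, F. Zhuang, M. Wu, X. Li, S. C. H. Hoi. Cost-sensitive online classification with adaptive regularization and its applications. \emph{IEEE International Conference on Data Mining}, 2015, pp. 649--658.

\bibitem{arow}
K. Crammer, A. Kulesza, M. Dredze. Adaptive regularization of weight vectors. \emph{Advances in Neural Information Processing Systems}, 2009, pp. 414--422.

\bibitem{ons}
E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007, Vol. 69, pp. 169--192.

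\bibitem{bai}
H. Bai, Y. Zhang, L. Zhang. Online Newton Step without Mahalanobis projections. arXiv:2612.36679, 2026.

\bibitem{metagrad}
T. van Erven, W. M. Koolen. MetaGrad: Multiple learning rates in online learning. \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1604.08740.

\bibitem{koolen}
W. M. Koolen. Blog post on exponential weights with quadratic surrogate losses, 6 September 2016. \url{https://blog.wouterkoolen.info/EW4Quadratic/post.html}.

\bibitem{faces}
D. van der Hoeven, T. van Erven, W. Kot{\l}owski. The many faces of exponential weights in online learning. \emph{Conference on Learning Theory}, 2018. arXiv:1802.07543.

\bibitem{dkl}
V. H. de la Pe\~na, M. J. Klass, T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{The Annals of Probability}, 2004, Vol. 32, No. 3A, pp. 1902--1933.

\bibitem{cbl}
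N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{orabona}
F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.

\bibitem{cva}
A. Carpentier, C. Vernade, Y. Abbasi-Yadkori. The elliptical potential lemma revisited. arXiv:2010.10182, 2020.

\bibitem{li}
Y. Li, W. Wu, H. Zhang, Q. Wang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

\end{thebibliography}

\end{document}
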